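# The worst-case growth exponent of Stein-based preconditioners for weak-constraint 4D-Var with symmetric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein-based preconditioners of Palitta and Tabeart replace the $N$ linearised models of weak-constraint 4D-Var by one representative matrix. We determine how much this can achieve when the models and their representative are symmetric with spectra in $[-3/4,1]$, and the background and model error covariances are normalised to the identity. Suppose that, whenever one of the models is held fixed in time, the preconditioned spectrum lies in a common interval whose endpoints have ratio $K>1$. We prove that the worst-case condition number for the time-varying problem, with the observation term retained in the preconditioner, has exact order $N^{\beta(K)}$. Here

$$\beta(K)=1-\frac4\pi\arctan\frac{\vartheta_2(1/K)}{\vartheta_3(1/K)}\in(0,1),$$

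and $\vartheta_2,\vartheta_3$ are Jacobi theta constants. The upper bound is independent of the state dimension and needs no regularity in time. The lower bound uses two positive definite models and weak or absent observations. It holds for every time-invariant positive definite preconditioner, so no choice of representative or matrix mean improves the exponent.

**Keywords:** 4D-Var, preconditioning, Stein equations, lower bounds, maximal regularity

## 1. Introduction

Weak-constraint 4D-Var estimates the trajectory of a dynamical system from observations and an imperfect forecast model. Each Gauss–Newton step leads to a large linear system in which $N+1$ states are coupled through linearised models $M_1,\dots,M_N$. The system is solved by a Krylov method such as conjugate gradients (CG), and the main difficulty in preconditioning it is to approximate this coupling cheaply.

Palitta and Tabeart [1] replace all the $M_i$ by one matrix $\widehat M$, so that inverting the model term amounts to solving a Stein equation. They suggest taking one of the $M_i$ or, for symmetric positive definite (SPD) models, their Karcher mean. Their approximation is exact for a constant model, as in their heat equation experiment.

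Less is known when the models vary. Proposition 2 of [1] bounds the largest preconditioned eigenvalue of the model term. For $\|\widehat M\|=1$, that bound is at least $N^2\max_i\|M_i-\widehat M\|^2$, and the smallest eigenvalue is not estimated. The general condition number bound of Gratton, Gürol, Simon and Toint [2] requires a small relative error in the model operator over the whole window.

In this work we ask what happens when $\widehat M$ is a good representative of each model separately. We assume that it gives spectral bounds of ratio $K$ on every *frozen* problem, in which one $M_i$ is used at all times. For symmetric diffusive models that commute with $\widehat M$, the time-varying problem then has a condition number independent of $N$. Without commutativity this fails for every $K>1$, and we determine the worst-case growth up to factors depending only on $K$.

The question is a quantitative, discrete form of non-autonomous maximal regularity. For operators with a common domain, frozen estimates suffice when the time dependence is continuous [3]. Counterexamples to maximal regularity for rough time dependence are due to Fackler [4], Bechtel, Mooney and Veraar [5], and Niebel [6]. Those works assume comparable quadratic forms, which corresponds to comparing $I-M_i$ with $I-\widehat M$. Our hypothesis compares the *squares* of these matrices. This is much stronger, a distinction familiar in preconditioning from [7]. To our knowledge, neither the failure under this hypothesis with $K$ arbitrarily close to one nor the sharp exponent was previously known.

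Our results concern the worst case among symmetric models. The extremal example switches rapidly between two matrices and is not derived from a particular differential equation.

Section 2 introduces the linear system and the frozen hypothesis. Section 3 states the spectral bounds and their consequence for CG. Section 4 solves the extremal problem that determines the exponent, and section 5 concludes. The longer proofs are in the appendices.

Bold capitals denote matrices acting on whole trajectories. The norm $\|\cdot\|$ is Euclidean or spectral, $\preceq$ is the Loewner order, and $\mathbb D$ is the open unit disc. For SPD matrices $\mathbf P$ and $\mathbf S$, $\kappa(\mathbf P^{-1}\mathbf S)$ is the ratio of the extreme eigenvalues. The positive constants $c,C$ may change between lines and depend only on $K$ unless stated otherwise. We use the Löwner–Heinz inequality: $0\preceq X\preceq Y$ implies $X^u\preceq Y^u$ for $0<u\le1$.

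## 2. Linear system formulation

For $x=(x_0,\dots,x_N)$ with $x_i\in\mathbb R^s$ and $N\geq 1$, let

$$(\mathbf Lx)_0=x_0,\qquad(\mathbf Lx)_i=x_i-M_ix_{i-1}\quad(1\le i\le N).$$

The Hessian of the linearised problem is

$$\mathbf S=\mathbf L^T\mathbf D^{-1}\mathbf L+\mathbf W,\qquad \mathbf W=\mathbf H^T\mathbf R^{-1}\mathbf H\succeq0.$$

Here $\mathbf D$ collects the background and model error covariances, $\mathbf H$ the observation operators, and $\mathbf R$ the observation error covariances.

### 2.1. Preconditioning operators

Let $\Sigma$ be the lower shift matrix and put $\mathbf L_n(M)=I_{n+1}\otimes I_s-\Sigma\otimes M$. The preconditioner of [1], with the full observation term retained, is

$$\widehat{\mathbf S}=\widehat{\mathbf L}^T\mathbf D^{-1}\widehat{\mathbf L}+\mathbf W,\qquad\widehat{\mathbf L}=\mathbf L_N(\widehat M).$$

Our lower bound covers a wider class. We say that $\mathbf P=(P_{ij})_{i,j=0}^N$, with $s\times s$ blocks, has *period* $\ell$ if

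$$P_{i+\ell,j+\ell}=P_{ij}\qquad(1\le i,j\le N-1-\ell).$$

We call $\mathbf P$ *time-invariant* if it has period one. This includes every block Toeplitz matrix. It also includes every Stein-based preconditioner with constant model error and observation blocks, whatever the choice of $\widehat M$ and whatever the rank of the observation correction.

### 2.2. Representative models

We call a matrix *diffusive* if it is symmetric with spectrum in $[-3/4,1]$. The left endpoint is a convenient value that admits the heat equation model of [1]. Write

$$A_i=I-M_i,\qquad\widehat A=I-\widehat M,\qquad\mathbf S_n(M)=\mathbf L_n(M)^T\mathbf L_n(M).$$

For $K>1$, we say that $\widehat M$ is a *$K$-representative* of the models if, for some $\alpha>0$,

$$\alpha\,\mathbf S_n(\widehat M)\preceq\mathbf S_n(M_i)\preceq K\alpha\,\mathbf S_n(\widehat M)\qquad\text{for all }i\text{ and all }n\ge0.\tag{1}$$

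This condition is closely related to one on $s\times s$ matrices.

**Proposition 1.** *Let $\widehat M$ and the $M_i$ be diffusive. Then (1) implies*

$$\alpha\widehat A^2\preceq A_i^2\preceq K\alpha\widehat A^2\quad\text{for all }i,\qquad 1/K\le\alpha\le1.\tag{2}$$

*Conversely, (2) with $\alpha=K^{-1/2}$ implies (1), provided that $\widehat M$ and all $M_i$ are $\succeq K^{-1/2}I$.*

*Proof.* Taking $n=0$ in (1) gives the bounds on $\alpha$. For a constant sequence $x_j=v$ we have $\|\mathbf L_n(M)x\|^2=\|v\|^2+n\|(I-M)v\|^2$. Letting $n\to\infty$ gives (2).

For symmetric $M=I-A$ and $x_{-1}=0$, expansion gives

$$\|\mathbf L_n(M)x\|^2=\sum_{j=0}^n(x_j-x_{j-1})^TM(x_j-x_{j-1})+\sum_{j=0}^{n-1}x_j^TA^2x_j+x_n^TAx_n.$$

Under the converse hypotheses, each of the three terms for $M_i$ lies between $K^{-1/2}$ and $K^{1/2}$ times its counterpart for $\widehat M$. For the last term this follows from Löwner–Heinz. ∎

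## 3. Spectral results

Put $r=K^{1/4}$. Let $\mathcal E$ be the interior of the ellipse with foci $\pm1$ and semi-axes $(r\pm r^{-1})/2$. Let $\psi:\mathcal E\to\mathbb D$ be the conformal map with $\psi(0)=0$ and $\psi'(0)>0$. It is odd, real on the real axis, and extends conformally across the boundary. Define

$$w=\psi(1),\qquad p=\frac4\pi\arctan w,\qquad\beta=\beta(K)=1-p.\tag{3}$$

All three numbers lie in $(0,1)$. The proofs use only definition (3). Schwarz's classical formula for $\psi$ [8, Chapter VI] evaluates $w$ as

$$w=\frac{\vartheta_2(1/K)}{\vartheta_3(1/K)}=\frac{\sum_{j\in\mathbb Z}K^{-(j+1/2)^2}}{\sum_{j\in\mathbb Z}K^{-j^2}}.$$

**Theorem 2.** *Let $\widehat M,M_1,\dots,M_N$ be diffusive and satisfy (1), or merely (2). Let $\mathbf D=I$, let $\mathbf W\succeq0$ be arbitrary, and put $\delta=\min\{1/2,\lambda_{\min}(\mathbf S)^{1/2}\}$. Then $\delta\ge1/(N+1)$, and the eigenvalues of $\widehat{\mathbf S}^{-1}\mathbf S$ lie in $[c\,\delta^{\beta},C]$. In particular,*

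$$\kappa(\widehat{\mathbf S}^{-1}\mathbf S)\le CN^{\beta(K)}.$$

*If every $M_i$ commutes with $\widehat M$, the eigenvalues lie in $[c,C]$.*

The proof is in Appendix A. For this class, the largest eigenvalue is therefore bounded independently of $N$, and any deterioration comes from the smallest one. For a general $\mathbf D$, comparison with $\lambda_{\max}(\mathbf D^{-1})I$ in place of $\mathbf D^{-1}$ gives the bound $C\kappa(\mathbf D)^2N^\beta$.

The next theorem shows that the exponent cannot be lowered, even by changing the preconditioner.

**Theorem 3.** *Fix $K>1$ and $0<h\le(1-K^{-1/2})/2$. For all sufficiently large $N$ there are SPD matrices $M_+,M_-,\widehat M$ of order $s=O(\log^{3/2}N)$, with spectra in $[1-h,1)$, that have the following properties.*

*(i) $\widehat M$ is a $K$-representative of $M_+$ and $M_-$.*

*(ii) Let $M_i=M_+$ for odd $i\le N/2$ and $M_i=M_-$ otherwise. Let $\mathbf D=I$ and $0\preceq\mathbf W\preceq N^{-2}I$. Then every SPD matrix $\mathbf P$ of period at most $N/4$ satisfies*

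$$\kappa(\mathbf P^{-1}\mathbf S)\ge cN^{\beta(K)},$$

*where $c>0$ depends only on $K$ and $h$.*

The construction is in Appendix B. The matrix $\mathbf P$ may be chosen with full knowledge of the models. Thus the bound applies to the Karcher mean, and also to the best possible $\widehat M$ combined with optimally tuned constant covariance and observation blocks. Only part of the system needs to be weakly observed, since appending decoupled, strongly observed variables leaves the test vectors of the proof unaffected.

Table 1 gives some values of the exponent. The theta series and Jacobi's transformation show that

$$\beta(K)\sim\frac8\pi e^{-\pi^2/\log K}\quad(K\downarrow1),\qquad1-\beta(K)\sim\frac8\pi K^{-1/4}\quad(K\to\infty).$$

| $K$ | $4$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|---|
| $\beta(K)$ | 0.002 | 0.035 | 0.293 | 0.566 | 0.749 |

*Table 1. Values of the exponent, rounded to three decimals.*

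For small $K$ the growth is too slow to be seen in a computation. It is appreciable at $K=100$, which allows the ratios $\|A_iv\|/\|\widehat Av\|$ to vary by a factor of ten.

A large condition number need not slow down CG, but here it does in the worst case.

**Corollary 4.** *Consider all problems with $\mathbf D=I$, diffusive models and a diffusive $K$-representative, allowing any state dimension and right-hand side. In exact arithmetic, the worst-case number of CG steps, preconditioned by $\widehat{\mathbf S}$, needed to halve the $\mathbf S$-norm of the error is $\Theta(N^{\beta(K)/2})$ as $N\to\infty$.*

The proof is at the end of Appendix B. Unlike Theorem 3, the corollary concerns the preconditioner built from the given representative.

## 4. On the origin of the exponent

Both theorems come from one extremal problem. If an analytic matrix function and its inverse are bounded by $r$ on the disc, how small can $\rho$ be when its values at $\rho$ and $-\rho$ have a singular sum? The next two lemmas show that the answer is $w$.

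**Lemma 5.** *Let $F:\mathbb D\to\mathbb C^{s\times s}$ be analytic and invertible, with $\|F(z)^{\pm1}\|\le r$. If $0<\rho<1$ and $F(\rho)+F(-\rho)$ is singular, then $\rho\ge w$.*

*Proof.* Consider

$$J(z)=\begin{pmatrix}0&F(z)^{-1}\\F(z)&0\end{pmatrix}.$$

By the singular value decomposition, $J(z)$ is unitarily similar to a direct sum of matrices $\left(\begin{smallmatrix}0&1/\sigma\\ \sigma&0\end{smallmatrix}\right)$ with $1/r\le\sigma\le r$. The numerical range of each summand is the filled ellipse with foci $\pm1$ and major semi-axis $(\sigma+1/\sigma)/2$. Hence the numerical range of $J(z)$ lies in $\overline{\mathcal E}$.

Choose $v\ne0$ with $F(\rho)v=-F(-\rho)v$, and put $u=(v,F(\rho)v)$. Then $J(\rho)u=u$ and $J(-\rho)u=-u$. Let the columns of $V$ be an orthonormal basis of $\ker(J(\rho)-I)$, and set $T(z)=V^*J(z)V$. The spectrum of $T(z)$ lies in $\overline{\mathcal E}$. Moreover, $T(\rho)=I$, and $V^*u$ is an eigenvector of $T(-\rho)$ with eigenvalue $-1$.

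We finish with the standard argument for the spectral Schwarz lemma (see [9]). The function $\chi=(\psi-w)/(1-w\psi)$ is analytic near $\overline{\mathcal E}$, is bounded by one on $\overline{\mathcal E}$, and vanishes at $1$. Therefore

$$U(z)=\frac{1-\rho z}{z-\rho}\,\chi(T(z))$$

is analytic on $\mathbb D$. The modulus of the scalar factor tends to one as $|z|\to1$. The maximum principle thus gives $|\operatorname{tr}U(z)^k|\le2s$ for all $k\ge1$, so the spectral radius of $U(z)$ is at most one. At $z=-\rho$ this yields

$$\frac{2w}{1+w^2}=|\chi(-1)|\le\frac{2\rho}{1+\rho^2},$$

and hence $w\le\rho$. ∎

**Lemma 6.** *There is an analytic $F:\mathbb D\to\mathbb C^{2\times2}$ such that*

$$\|F(z)^{\pm1}\|\le r,\qquad F(\bar z)=\overline{F(z)},\qquad F(-z)=F(z)^T,$$

*$F$ is Hermitian positive definite on the imaginary diameter, and*

$$\big(F(w)^{-1}+F(-w)^{-1}\big)e_1=0.\tag{4}$$

*Proof.* Let $\varphi=\psi^{-1}$ and $b(z)=(w^2-z^2)/(1-w^2z^2)$. Near $\overline{\mathbb D}$, both $1-\varphi^2$ and $b$ have simple zeros at $\pm w$ and no others. Their quotient $(1-\varphi^2)/b$ therefore has an analytic square root $a$ with $a(0)=1/w$. This root is even and real on the real axis. Set

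$$F=\begin{pmatrix}a&\varphi\\-\varphi&ab\end{pmatrix}.$$

The two symmetries are immediate, and $\det F=1$.

On the unit circle, $|b|=1$ and $\varphi=(\lambda+\lambda^{-1})/2$ for some $\lambda$ with $|\lambda|=r$. The squared Frobenius norm of $F$ there is

$$2|1-\varphi^2|+2|\varphi|^2=\tfrac12\big(|\lambda-\lambda^{-1}|^2+|\lambda+\lambda^{-1}|^2\big)=r^2+r^{-2}.$$

By subharmonicity it is no larger inside the disc. The two singular values have product one, so both lie in $[1/r,r]$.

On the imaginary diameter, $F$ is Hermitian and invertible. It is positive definite there because $F(0)=\operatorname{diag}(1/w,w)$. Finally, $F(\pm w)^{-1}e_1=\pm e_2$, which gives (4). ∎

Lemma 5 enters the upper bound through the following matrix inequality.

**Proposition 7.** *Let $A$ and $B$ be SPD with $r^{-2}B^2\preceq A^2\preceq r^2B^2$. Then*

$$AB^t+B^tA\succeq\frac2r\Big(1-\frac{|t|}p\Big)B^{1+t}\qquad(|t|\le p).$$

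*Proof.* Put $X(\zeta)=B^{(\zeta-1)/2}AB^{-(\zeta+1)/2}$. This matrix is unitarily similar to $X(\operatorname{Re}\zeta)$, and $X(-t)=X(t)^T$ for real $t$. Since $X(1)=AB^{-1}$, the hypothesis and the three-lines theorem give $\|X(\zeta)^{\pm1}\|\le r$ for $|\operatorname{Re}\zeta|\le1$.

Apply Lemma 5 to $F(z)=X(\frac4\pi\arctan z)$. It shows that the symmetric matrix $E(t)=X(t)+X(-t)$ is nonsingular for $0<t<p$. As $E(0)\succeq(2/r)I$, continuity gives $E(p)\succeq0$.

For a unit vector $v$, the function $2\operatorname{Re}v^*X(\zeta)v$ is bounded and harmonic on $0\le\operatorname{Re}\zeta\le p$. It is at least $2/r$ on the left boundary and nonnegative on the right. The maximum principle for a strip, together with the evenness of $E$, gives $E(t)\succeq\frac2r(1-|t|/p)I$. Multiplying on both sides by $B^{(1+t)/2}$ proves the claim. ∎

## 5. Conclusions and outlook

For diffusive models with a diffusive $K$-representative and $\mathbf D=I$, the Stein-based preconditioner has worst-case condition number $\Theta(N^{\beta(K)})$. This growth is always sublinear. No other time-invariant SPD preconditioner improves it, and neither does one of period at most $N/4$.

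The analysis suggests choosing $\widehat M$ to make the ratio $K$ in (2) small. This is a relative criterion, in contrast with the absolute criteria $\|\widehat M\|$ and $\|M_i-\widehat M\|$ used in [1].

We have not optimised the dependence of the constants on $K$. Nonsymmetric models, and the sharp improvement available when the models change slowly, remain open.

## Appendix A

*Proof of Theorem 2.* The matrix $I-\mathbf L$ has norm at most one and its $(N+1)$st power vanishes. Hence $\|\mathbf L^{-1}\|\le N+1$ and $\delta\ge1/(N+1)$. By (2),

$$\|(\mathbf L-\widehat{\mathbf L})x\|^2\le(1+\sqrt K)^2\sum_{i=0}^N\|\widehat Ax_i\|^2.\tag{5}$$

**The largest eigenvalue.** For $\mu\in[-3/4,1]$ and any scalar sequence $y$,

$$\|(I-\mu\Sigma)y\|\ge(1-|\mu|)\|y\|\ge\tfrac17(1-\mu)\|y\|.$$

Diagonalising $\widehat M$ gives $\sum_i\|\widehat Ax_i\|^2\le49\|\widehat{\mathbf L}x\|^2$. With (5), this proves $\mathbf S\preceq C\widehat{\mathbf S}$.

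For the smallest eigenvalue, (5) shows that it suffices to prove

$$\sum_{i=0}^N\|\widehat Ax_i\|^2\le C\delta^{-\beta}\,x^T\mathbf Sx.\tag{6}$$

**Regularisation.** Define

$$B=(r^2\alpha\widehat A^2+\delta^2I)^{1/2},\qquad\widetilde A_i=(A_i^2+\delta^2I)^{1/2}.$$

By (2), $r^{-2}B^2\preceq\widetilde A_i^2\preceq r^2B^2$. We also have

$$\widetilde A_i\preceq\tfrac{15}8I,\qquad\delta I\preceq B\preceq2rI,\qquad\|\widetilde A_i-A_i\|\le\delta,\qquad\widehat A^2\preceq r^2B^2.$$

Fix $i$, write $A=\widetilde A_i$ and $M=I-A$, and put

$$\Delta(X)=X-MXM=AX+XA-AXA.$$

We construct a Lyapunov matrix $G$ with a lower bound $Z$ for $\Delta(G)$. The matrices $Y,G_0,G,Z$ below are all functions of $B$, so they commute and do not depend on $i$.

**A common Lyapunov matrix.** Let $t=p^2$ and $c_0=2(1-p)/r$. For $0<u\le1$, Löwner–Heinz gives

$$AB^{-u}A\preceq rA^{2-u}\preceq2rA.$$

Also $\Delta(I)=A(2I-A)\succeq A/8$. Proposition 7, with exponents $-p$ and $-t$, therefore shows that

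$$Y=B^{-p}+B^{-t}+32rI\qquad\text{satisfies}\qquad\Delta(Y)\succeq c_0B^{1-t}.$$

In particular $Y\succeq c_0B^{1-t}$. Thus $G_0=(Y-\frac{c_0}2B^{1-t})^{-1}$ is well defined, and

$$cB^p\preceq Y^{-1}\preceq G_0\preceq2Y^{-1}\preceq2B^p.$$

The inequality $MYM\preceq G_0^{-1}$ says that $\|Y^{1/2}MG_0^{1/2}\|\le1$. Transposing gives $MG_0M\preceq Y^{-1}$. Consequently,

$$\Delta(G_0)\succeq G_0-Y^{-1}=\tfrac{c_0}2G_0Y^{-1}B^{1-t}\succeq cB^{2p+1-t}\succeq c_1B^2,$$

where $c_1>0$ depends only on $K$. The last step uses $2p+1-t\le2$ and $B\preceq 2rI$.

Proposition 7 with exponent $t$, together with $AB^tA\preceq2r^3B^2$, gives

$$\Delta(B^t)\succeq c_0B^{1+t}-2r^3B^2.$$

Now set

$$G=G_0+\frac{c_1}{4r^3}\delta^{p-t}B^t,\qquad Z=\frac{c_1}2B^2+\frac{c_0c_1}{4r^3}\delta^{p-t}B^{1+t}.$$

Since $\delta^{p-t}\le1$, we have $G\succeq\Delta(G)\succeq Z$ for every $i$. Since $B\succeq\delta I$, we have $G\preceq CB^p$. Finally, $2p-1-t=-(1-p)^2<0$, so

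$$G^2Z^{-1}\preceq C\delta^{t-p}B^{2p-1-t}\preceq C\delta^{p-1}I=C\delta^{-\beta}I.\tag{7}$$

**The energy estimate.** Let $g_0=x_0$ and $g_i=x_i-(I-\widetilde A_i)x_{i-1}$ for $i\geq1$. Then

$$\|g\|\le\|\mathbf Lx\|+\delta\|x\|\le2(x^T\mathbf Sx)^{1/2}.$$

Sum the inequalities

$$x_i^TGx_i-(x_i-g_i)^TG(x_i-g_i)\le2x_i^TGg_i$$

over $i=0,\dots,N$. Using $\Delta(G)\succeq Z$ for $x_0,\dots,x_{N-1}$ and $G\succeq Z$ for $x_N$, we obtain

$$\sum_ix_i^TZx_i\le2\sum_ix_i^TGg_i.$$

By Cauchy–Schwarz and (7),

$$\sum_ix_i^TZx_i\le4\|G^2Z^{-1}\|\,\|g\|^2\le C\delta^{-\beta}x^T\mathbf Sx.$$

As $Z\succeq c\widehat A^2$, this proves (6).

**The commuting case.** If every $M_i$ commutes with $\widehat M$, then $\Delta(B)=B\Delta(I)\succeq B^2/(8r)$. The energy estimate applies with $G=B$ and $Z=B^2/(8r)$. Since now $G^2Z^{-1}=8rI$, it gives (6) without the factor $\delta^{-\beta}$. ∎

## Appendix B

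The construction couples geometrically graded decay rates through a convolution. Combining a graded diagonal matrix with a Toeplitz matrix is an idea from McIntosh's counterexamples [10]. Here the convolution is built from the extremal function of Lemma 6.

*Proof of Theorem 3.* Constants may depend on $K$ and $h$, and $N$ is taken sufficiently large. Put

$$n=\lceil(\log N)^{3/2}\rceil,\qquad m=2n+1,\qquad\varepsilon=\frac{\log N}{2n},\qquad s=2m.$$

Then $e^{2\varepsilon n}=N$ and $N^{\varepsilon^2}\le e^{1/4}$.

**Weighted convolutions.** With $F$ from Lemma 6, define

$$\Phi(\xi)=F\Big(\tan\frac{\pi(\xi-\xi^{-1})}{4\sinh2\varepsilon}\Big)=\sum_{k\in\mathbb Z}\Phi_k\xi^k.$$

On the annulus $e^{-\varepsilon}\le|\xi|\le e^\varepsilon$ we have $|\operatorname{Re}(\xi-\xi^{-1})|\le2\sinh\varepsilon<\sinh2\varepsilon$. Thus $\Phi$ and $\Phi^{-1}$ are analytic near this annulus and bounded by $r$. The coefficients are real and satisfy $\Phi_{-k}=\Phi_k^T$. On the unit circle, $\Phi$ is positive definite.

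Let $(\Gamma_+u)_j=\sum_k\Phi_ku_{j+k}$ for sequences $u:\mathbb Z\to\mathbb R^2$. Define $\Gamma_-$ in the same way from $\Phi(1/\xi)$, and $\Gamma_\pm^{-1}$ from the inverse symbols.

By Parseval's identity on $|\xi|=e^{\pm\varepsilon}$, each of these four operators has norm at most $r$ in the $\ell^2$ spaces with weights $e^{2\varepsilon j}$ and $e^{-2\varepsilon j}$. Adding the squared estimates gives the same bound for the weight $\cosh2\varepsilon j$. The operators are symmetric for the unweighted pairing. By duality, they also have norm at most $r$ for

$$\|u\|_\omega^2=\sum_{j\in\mathbb Z}\omega_j\|u_j\|^2,\qquad\omega_j=\frac1{\cosh2\varepsilon j}.$$

The convolution series converge in operator norm in all these spaces, because a shift by $k$ has norm at most $e^{\varepsilon|k|}$.

**The models.** Restrict to $m$-periodic sequences, identified with $\mathbb R^s$ through the indices $|j|\le n$. Then $\Gamma_\pm$ become SPD block circulant matrices with spectra in $[1/r,r]$. On such sequences, $\|u\|_\omega^2=u^T\Omega u$, where

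$$\Omega=\operatorname{diag}\Big(\sum_{k\in\mathbb Z}\omega_{j+km}\Big)_{|j|\le n}\otimes I_2.$$

In increasing order, the numbers $|j+km|$ are at least $0,n,2n,\dots$. Since $e^{-2\varepsilon|j|}\le\omega_j\le2e^{-2\varepsilon|j|}$, it follows that $N^{-1}I\preceq\Omega\preceq3I$. Define

$$\widehat A=\frac h{3r}\Omega,\qquad A_\pm=\widehat A^{1/2}\Gamma_\pm\widehat A^{1/2},\qquad\widehat M=I-\widehat A,\qquad M_\pm=I-A_\pm.$$

Then $0\prec\widehat A\preceq(h/r)I$ and $0\prec A_\pm\preceq hI$. The weighted estimates say that $A_\pm\widehat A^{-1}=\Omega^{1/2}\Gamma_\pm\Omega^{-1/2}$ and their inverses have norm at most $r$. This is (2) with $\alpha=K^{-1/2}$, so Proposition 1 proves (i).

**An approximate null vector.** Put $\Gamma=\Gamma_+^{-1}+\Gamma_-^{-1}$, and define $\tau$ by $2\sinh\varepsilon\tau=p\sinh2\varepsilon$. For small $\varepsilon$,

$$p\le\tau\le p+\varepsilon^2\le1-\beta/2.$$

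The sequence $\bar u_j=e^{\varepsilon\tau j}e_1$ has finite $\omega$-norm. Since $\Phi(e^{\pm\varepsilon\tau})=F(\pm w)$, equation (4) gives $\Gamma\bar u=0$.

Let $u$ be the $m$-periodic sequence that agrees with $\bar u$ for $|j|\le n$. For $|j|>n$ we have $\|u_j-\bar u_j\|\le e^{\varepsilon\tau|j|}$. Summing geometric series and using $N^\tau\le e^{1/4}N^p$ gives

$$\|u\|_\omega^2\ge\sum_{j=0}^ne^{-2\varepsilon j}\ge\frac c\varepsilon,\qquad\|u-\bar u\|_\omega^2\le4\sum_{j>n}e^{-2\varepsilon(1-\tau)j}\le\frac{CN^{-\beta}}\varepsilon,$$

and, for the Euclidean norm on $\mathbb R^s$,

$$\|u\|^2=\sum_{|j|\le n}e^{2\varepsilon\tau j}\le\frac{CN^p}\varepsilon.$$

Because $\|\Gamma u\|_\omega=\|\Gamma(u-\bar u)\|_\omega\le2r\|u-\bar u\|_\omega$, we conclude that

$$\|\widehat A^{1/2}\Gamma u\|\le CN^{-\beta/2}\|\widehat A^{1/2}u\|,\qquad\|u\|\le CN^{p/2}\|\widehat A^{1/2}u\|.\tag{8}$$

**An almost periodic orbit.** From now on, all state vectors belong to $\mathbb R^s$. Since $\Gamma\succeq(2/r)I$ and $h\le1/2$, we have $\|\Gamma^{-1}\|\,\|\widehat A\|\le1/4$. Thus $y=(I-\Gamma^{-1}\widehat A)^{-1}u$ satisfies

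$$(\Gamma-\widehat A)y=\Gamma u,\qquad\|y\|\le2\|u\|,\qquad\|\widehat A^{1/2}u\|\le2\|\widehat A^{1/2}y\|.$$

Rescale $u$ and $y$ so that $g=\widehat A^{1/2}y$ has norm one. Put

$$v_0=A_+^{-1}g,\qquad v_1=M_+v_0=v_0-g,\qquad f=v_0-M_-v_1=g+A_-v_1.$$

Substituting the definitions gives

$$f=A_-(A_-^{-1}+A_+^{-1}-I)g=\widehat A^{1/2}\Gamma_-\Gamma u,\qquad v_0=\widehat A^{-1/2}\Gamma_+^{-1}y.$$

By (8), the weighted bound for $\Gamma_-$, and $\|\widehat A^{-1}\|\le CN$,

$$\|f\|\le CN^{-\beta/2},\qquad\|v_1\|\le\|v_0\|\le CN^{(1+p)/2}=CN^{1-\beta/2}.\tag{9}$$

So alternating the two models nearly returns $v_0$ to itself. On the other hand,

$$\|(M_+-M_-)v_0\|=\|f+A_-g-2g\|\ge\tfrac32-\|f\|\ge1.\tag{10}$$

**Two trajectories that the preconditioner cannot distinguish.** Let

$$\eta_i=\frac1N\max\{0,\min(i,N/4-i)\},\qquad x_i=\eta_i\,v_{i\bmod2}.$$

The trajectory $x$ is supported on $1\le i<N/4$, where the models alternate. We have $(\mathbf Lx)_0=0$ and, for $i\ge1$,

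$$(\mathbf Lx)_i=\begin{cases}(\eta_i-\eta_{i-1})v_1,&i\text{ odd},\\(\eta_i-\eta_{i-1})v_0+\eta_{i-1}f,&i\text{ even}.\end{cases}$$

Since $|\eta_i-\eta_{i-1}|\le1/N$, estimate (9) gives

$$x^T\mathbf Sx\le\|\mathbf Lx\|^2+N^{-2}\|x\|^2\le CN^{1-\beta}.\tag{11}$$

Let $\mathbf P$ have period $\ell\le N/4$. Choose a multiple $k$ of $\ell$ in $[N/2,3N/4)$, and let $x'$ be $x$ delayed by $k$ steps. Both trajectories are supported in $\{1,\dots,N-1\}$, so $x'^T\mathbf Px'=x^T\mathbf Px$.

The delayed trajectory meets only the model $M_-$. For odd $i\le N-k$,

$$(\mathbf Lx')_{i+k}=x_i-M_-x_{i-1}=(\mathbf Lx)_i+\eta_{i-1}(M_+-M_-)v_0.$$

By (10) and (11),

$$\|\mathbf Lx'\|\ge\Big(\sum_{j\text{ even}}\eta_j^2\Big)^{1/2}-\|\mathbf Lx\|\ge c\sqrt N.$$

Comparing the two generalised Rayleigh quotients gives

$$\kappa(\mathbf P^{-1}\mathbf S)\ge\frac{x'^T\mathbf Sx'}{x^T\mathbf Sx}\ge cN^\beta.\qquad∎$$

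*Proof of Corollary 4.* The upper bound follows from Theorem 2 and the Chebyshev estimate for CG.

For the lower bound, take $\mathbf W=0$ and construct the models above with $F(\sigma z)$ in place of $F(z)$, for $0\le\sigma\le1$. The matrix $\widehat M$ is unchanged, and (1) still holds with $\alpha=K^{-1/2}$. The smallest eigenvalue of $\widehat{\mathbf S}^{-1}\mathbf S$ depends continuously on $\sigma$. At $\sigma=0$ the two models coincide, so this eigenvalue is at least $b=K^{-1/2}$. At $\sigma=1$, Theorems 2 and 3 show that it is at most $a=CN^{-\beta}$. Hence every point of $[a,b]$ is an eigenvalue for some $\sigma$.

Let $\lambda_0,\dots,\lambda_k$ be the extreme points of the Chebyshev polynomial $T_k$, transplanted to $[a,b]$. A direct sum of $k+1$ examples satisfies (1) and has all the $\lambda_j$ as preconditioned eigenvalues.

We now use the classical sharpness argument for CG [11]. Let $l_j$ be the Lagrange polynomials for these nodes. Choose the initial error as a sum of corresponding eigenvectors with squared $\mathbf S$-norms $|l_j(0)|$. Every polynomial $q$ of degree at most $k$ with $q(0)=1$ satisfies

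$$1=\Big(\sum_jl_j(0)q(\lambda_j)\Big)^2\le\Big(\sum_j|l_j(0)|\Big)\sum_j|l_j(0)|\,q(\lambda_j)^2.$$

The relative error after $k$ steps is therefore at least the reciprocal of

$$\sum_j|l_j(0)|=T_k\Big(\frac{b+a}{b-a}\Big)=\cosh\big(2k\operatorname{artanh}\sqrt{a/b}\big).$$

This quantity is below two for $k\le cN^{\beta/2}$. ∎
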